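# Online Non-convex Learning in Dynamic Environments with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much memory is needed for online learning with non-convex Lipschitz losses in dynamic environments. Xu and Zhang [2024] showed that such losses admit the same adaptive regret as convex ones, but their algorithms store past loss functions. We consider learners that carry only $S$ bits between rounds, and determine the optimal regret up to a factor $T^{o(1)}$ for budgets ranging from $T^{o(1)}$ to any polynomial in $T$. First, we propose Sieve, which keeps polylogarithmically many of $n$ learners running and competes with the best of them restarted $\tilde O(n)$ times. Applying it recursively yields Sieve-D, whose dynamic regret in $\mathbb R^d$ is $\sqrt{T(1+P_T)}+T\big((1+P_T)/(TS)\big)^{1/d}$ for comparators of unknown path length $P_T$. Next, we present Sieve-A, which attains the optimal static and strongly adaptive regret on every compact metric space. Finally, we give matching lower bounds. On the line and in the plane, $T^{o(1)}$ bits suffice for $T^{1/2+o(1)}$ regret, where earlier methods give $T^{2/3}$ and $T^{3/4}$. For $d\ge3$, the memory needed for this regret is $T^{d/2-1\pm o(1)}$.

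## 1 Introduction

Online learning describes a learner who makes decisions before seeing their cost. In round $t$, the learner picks $\mathbf x_t$ from a set $\mathcal K$, observes a function $f_t:\mathcal K\to\mathbb R$, and pays $f_t(\mathbf x_t)$. The classical measure of performance is the *static regret*

$$R(T)=\sum_{t=1}^Tf_t(\mathbf x_t)-\min_{\mathbf x\in\mathcal K}\sum_{t=1}^Tf_t(\mathbf x).$$

When the environment changes, no fixed decision need be good, and two stronger measures are used.

**Dynamic regret** [Zinkevich, 2003] allows a moving comparator, and is bounded in terms of its path length under a metric $\rho$:

$$R_D(\mathbf u_{1:T})=\sum_{t=1}^T\big(f_t(\mathbf x_t)-f_t(\mathbf u_t)\big),\qquad P_T=\sum_{t=2}^T\rho(\mathbf u_t,\mathbf u_{t-1}).$$

**Strongly adaptive regret** [Daniely et al., 2015] takes the worst interval of a given length:

$$R_A(T,\tau)=\max_{I\subseteq[T],\,|I|=\tau}\Big\{\sum_{t\in I}f_t(\mathbf x_t)-\min_{\mathbf x\in\mathcal K}\sum_{t\in I}f_t(\mathbf x)\Big\}.$$

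For non-convex Lipschitz losses, Xu and Zhang [2024] obtained $O(\sqrt{\tau\log T})$ adaptive regret and a dynamic regret bound in terms of functional variation. They asked for bounds in terms of path length. Their rates agree with the convex case, but the memory does not. Gradient descent remembers one point, whereas their algorithms pass a sum of up to order $T$ past losses to an optimization oracle. Storing even one Lipschitz function on $[0,1]^d$ to accuracy $T^{-1/2}$ takes order $T^{d/2}$ bits. It is therefore natural to ask how much of the past a non-convex learner must keep.

For $n$ unrelated experts and $S\le n$ bits, the optimal regret is $\tilde\Theta(\sqrt{nT/S})$ [Srinivas et al., 2022, Peng and Rubinstein, 2023]. Applying this result to a grid gives $\sqrt T+T(TS)^{-1/(d+2)}$, which is the best earlier bound we know for Lipschitz losses. It does not exploit the fact that nearby points are cheaper to compare than distant ones. The usual remedy is chaining, which places a learner in every cell of a hierarchical partition. With little memory, however, almost all of these learners must be switched off, and a learner that is switched off loses what it has learned.

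In this paper, we show that chaining can be carried out under this restriction. The main step is a method for selecting among learners that must start from scratch whenever they are switched on. The resulting bounds are optimal up to subpolynomial factors. To state them, let $N(r)$ be the largest number of points of $\mathcal K$ at pairwise distances at least $r$. For $\mathcal K$ of diameter 1, define

$$\Psi(\tau,S)=\sup_{0<r\le1}\ r\cdot\min\Big\{\tau,\ \sqrt{\tau\big(1+N(r)/S\big)}\Big\}.\tag{1}$$

Table 1 compares the results.

Table 1: Regret with $S$ bits, omitting factors $T^{o(1)}$. The symbol * marks a method that needs to know $P_T$. Abbreviations: static regret → S-R, dynamic regret → D-R, strongly adaptive regret → SA-R.

| Method | Domain | Metric | Regret bound |
|---|---|---|---|
| *Peng and Rubinstein [2023] on a grid, restarted | $\mathbb R^d$ | D-R | $T^{2/3}(1+P_T)^{1/3}+T\big(\frac{1+P_T}{TS}\big)^{1/(d+3)}$ |
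| Sieve-D (ours) | $\mathbb R^d$ | D-R | $\sqrt{T(1+P_T)}+T\big(\frac{1+P_T}{TS}\big)^{1/d}$ |
| Peng and Rubinstein [2023] on a grid | $\mathbb R^d$ | S-R | $\sqrt T+T(TS)^{-1/(d+2)}$ |
| Sieve-A (ours) | $\mathbb R^d$ | SA-R | $\sqrt\tau+\tau(\tau S)^{-1/d}$ |
| Sieve-A (ours) | any compact space | SA-R | $\Psi(\tau,S)$ |

Our contributions are the following.

- For dynamic regret, we propose Sieve and its recursive form Sieve-D, and prove a path-length bound that holds for all comparators at once.
- For adaptive regret, we propose Sieve-A and prove the bound $\Psi(\tau,S)$ on every compact metric space. We deduce a bound in terms of functional variation.
- We show that all three bounds are tight up to $T^{o(1)}$. The lower bounds allow unlimited computation on each loss, while our algorithms evaluate it at no more than $S$ points and need no optimization oracle.

## 2 Related Work

This section reviews the two lines of work that our results connect.

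**Online Non-convex Learning** Sublinear regret for Lipschitz losses has been obtained by exponential weights [Krichene et al., 2015] and by following the perturbed leader with an offline oracle [Agarwal et al., 2019, Suggala and Netrapalli, 2020]. Xu and Zhang [2024] extended the second approach to dynamic environments. Kleinberg et al. [2019] studied experts in general metric spaces. Chaining was brought to online prediction by Cesa-Bianchi and Lugosi [1999], and the device of running an experts algorithm at each node of a tree appears in Cesa-Bianchi et al. [2017]. These works do not restrict memory.

For convex losses, the optimal dynamic regret is $\Theta(\sqrt{T(1+P_T)})$ [Zhang et al., 2018a]. Wang et al. [2026] reduced dynamic regret to switching regret in the convex setting.

**Online Learning with Bounded Memory** Shamir [2014] and Srinivas et al. [2022] proved the lower bound $\Omega(\min\{T,\sqrt{nT/S}\})$ for $n$ experts. Peng and Zhang [2023] gave the first sublinear-memory algorithm with sublinear regret against an oblivious adversary. Peng and Rubinstein [2023] matched the lower bound and asked what structure among the experts allows a better trade-off. Braverman et al. [2026] obtained $\tilde O(\sqrt{n\tau})$ interval regret with polylogarithmic memory. Memory has also been studied for stochastic Lipschitz bandits [Zhu and Huang, 2025, Lyu and Huang, 2026].

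The closest work is that of Peng and Rubinstein [2023], from which we take two ideas. One is the doubling argument behind Lemma 2. The other, which goes back to Peng and Zhang [2023], is to ask when an expert would have been evicted had it been sampled. Their experts have losses that do not depend on the time of sampling, so their theorem does not apply when the experts are themselves learners. Theorem 1 removes this restriction. It also replaces their pruning procedure with layers of increasing sampling rate, in the spirit of the sample-and-filter method of Karger et al. [1995].

## 3 Preliminaries

This section fixes the setting and describes a subroutine. Throughout, $T\ge4$, and $C_0$ is a sufficiently large absolute constant.

**Assumption 1.** *$(\mathcal K,\rho)$ is a compact metric space of diameter 1.*

**Assumption 2.** *The losses are chosen before the game starts and are 1-Lipschitz with respect to $\rho$.*

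Other diameters and Lipschitz constants follow by rescaling.

**Definition 1.** An **$S$-bit learner** has a state $m_t\in\{0,1\}^S$, with $m_0$ fixed. In round $t$ it draws fresh randomness $\omega_t$ and plays a function of $(t,m_{t-1},\omega_t)$. Its new state is a function of $(t,m_{t-1},\omega_t,f_t)$.

As in earlier lower bounds, only the information carried between rounds is counted. Old random bits are unavailable unless they are stored.

*Time* $s$ is the moment between rounds $s$ and $s+1$, and $(s,e]=\{s+1,\dots,e\}$. A *procedure* is a randomized method that can be started at any time and then outputs, in each round, a finitely supported distribution on $\mathcal K$. One execution is a *run*. For a run $a$, let $f_t(a)$ be the mean of $f_t$ under its output, and let $F_Q(a)=\sum_{t\in Q}f_t(a)$.

A procedure has *size* $\sigma$ if it stores at most $\sigma$ bits and evaluates each loss at no more than $\sigma$ points. We regard a point as a procedure with constant output. Our learners sample $\mathbf x_t$ from the output of a procedure and never feed the sample back.

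The subroutine combines a changing set of runs, called experts, each present during one interval. It uses a multiplicative update of the kind in Blum and Mansour [2007] and Daniely et al. [2015]. Rounding upward keeps all weights positive integers.

---
**Algorithm 1** Combine

1. **Input:** range $R$, integer $\lambda$.
2. When expert $a$ arrives, set $w(a,\eta)=1$ for each $\eta\in\{2^{-1},\dots,2^{-\lambda}\}$. Delete these weights when it leaves.
3. In round $t$, output the mixture $A$ that gives $a$ probability proportional to $\sum_\eta\eta\,w(a,\eta)$.
4. Set $y_t(a)=(f_t(A)-f_t(a))/R$ and $w(a,\eta)\leftarrow\lceil w(a,\eta)(1+\eta y_t(a))\rceil$.

---

**Lemma 1.** *Let $\lambda\ge C_0\ln T$. Suppose that between 1 and $e^{\lambda/4}$ experts are present in each round, and that their losses differ by at most $R$. Then every weight fits in $\lambda$ bits. For every expert $a$ and every interval $Q$ on which it is present,*

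$$F_Q(A)\le F_Q(a)+\lambda R\sqrt{|Q|}.$$

## 4 Memory-Bounded Learning with Dynamic Regret

We first present Sieve, which selects among procedures. We then apply it recursively to obtain Sieve-D.

### 4.1 Selecting among Restartable Learners

We are given procedures $B_1,\dots,B_n$ and a distribution $\pi$ on their indices. A *candidate* $(c,s)$ is a run of $B_c$ started at time $s$, with its own independent randomness. The algorithm executes only a few candidates. In the analysis, we imagine that all of them are executed until round $T$.

Sieve has several layers. Layer $j$ holds a pool of randomly drawn candidates and merges them into a run $A_j$. A candidate stays in layer $j$ only while it clearly beats every lower layer. Higher layers draw more often, but face stronger competition.

Candidates are tested at sparse times. The *checkpoints* of $(c,s)$ are the numbers $2^p\lceil s/2^p\rceil$, for integers $p\ge0$, that exceed $s$. For a candidate $a=(c,s)$ and a layer $i$, a counter accumulates the values $(f_t(A_i)-f_t(a))/R$ over $t>s$, each rounded down to a multiple of $1/T$. At a checkpoint $e$, the candidate *passes against $A_i$* if this counter exceeds $\lambda^2\sqrt{e-s}$. Otherwise it *fails*.

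---
**Algorithm 2** Sieve

1. **Input:** procedures $B_1,\dots,B_n$, distribution $\pi$, real width $k\ge1$, default point $\mathbf v$, range $R$, integer $\lambda$.
2. Set $J=3\lambda$ and $q_j=k(3/4)^{J-j}$ for $j\in[J]$. All pools are initially empty.
3. **For** each round $t$ after the start:
   - For each $j$, draw a $\mathrm{Poisson}(q_j)$ number of independent indices $c\sim\pi$, and add the candidates $(c,t-1)$ to pool $j$. Repeated draws of a candidate, in any layers, share one run.
   - If a pool has more than $34k\lambda^3$ members, abort and output $\mathbf v$ from now on.
   - Let $A_j$ be Combine on $\mathbf v$ and pool $j$. Output Combine on $A_1,\dots,A_J$.
   - Observe $f_t$ and update the pooled runs, the weights and the counters.
   - Remove from each pool $j$ the candidates that have checkpoint $t$ and fail against some $A_i$ with $i<j$.

---

**Theorem 1.** *Let $\lambda\ge C_0\ln(nkT)$. Suppose that $\mathbf v$ and the outputs of all $B_c$ are supported in a set of diameter at most $R$. Under Assumption 2, Algorithm 2 has the following properties.*

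*(i) If every $B_c$ has size $\sigma\ge\lambda^2$, then Sieve has size $k\lambda^5\sigma$.*

*(ii) For a run $A$ of Sieve, the following holds with probability at least $1-e^{-\lambda/2}$. For every interval $I$ after its start and every $c$ with $\pi_c>0$, there is a partition of $I$ into at most $\lambda^3/\min\{1,k\pi_c\}$ intervals $Q=(s,e]$, each satisfying*

$$F_Q(A)\le F_Q\big((c,s)\big)+2\lambda^2R\sqrt{|Q|}.\tag{2}$$

**Remark.** With uniform $\pi$, Sieve competes with any $B_c$ restarted about $n/k$ times. When the $B_c$ are fixed points, Cauchy–Schwarz gives interval regret $\tilde O(R\sqrt{|I|(1+n/k)})$, which recovers the known rates for finitely many experts. The theorem assumes nothing about how a run depends on its starting time, so each $B_c$ may itself be an instance of Sieve.

### 4.2 Sieve-D

Fix an integer $h$ with $1\le h\le\frac12\log_2T$, and set

$$b=T^{\frac1{2h}},\quad r_l=b^{-l},\quad\lambda=\lceil Ch\ln(TS)\rceil,\quad W=\lfloor S/\lambda^{8h}\rfloor,\quad\Gamma=\lambda^{10h}T^{1/h}.\tag{3}$$

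Here $C$ is a sufficiently large constant. It depends on $d$ in Theorem 2 and is absolute elsewhere. Our upper bounds require $S\ge\lambda^{8h}$ and lose the factor $\Gamma$.

If $S\le T^{O(1)}$, the choice $h=\lceil\sqrt{\ln T/\ln\ln T}\rceil$ gives, for large $T$,

$$\lambda^{8h}\le\Gamma\le\exp\big(O(\sqrt{\ln T\,\ln\ln T})\big)=T^{o(1)}.$$

A constant $h$ instead permits polylogarithmic memory, with $\Gamma=\tilde O(T^{1/h})$.

Let $\mathcal N_0$ consist of one point. For $l\ge1$, let $\mathcal N_l$ be a maximal subset of $\mathcal K$ with pairwise distances at least $r_l$. Every point of $\mathcal K$ is within $r_l$ of $\mathcal N_l$. A *net tree* of depth $g\le h$ is a rooted tree with all leaves at depth $g$. Its depth-$l$ nodes are labeled by points of $\mathcal N_l$, and the children of such a node lie within $3r_l$ of it.

Given a width $k$ and a distribution on the children of each node, a net tree defines a procedure. A leaf outputs its own point. An internal node $\mathbf v$ at depth $l$ runs Sieve on the procedures of its children, with default point $\mathbf v$ and range $12r_l$. This range is valid because $b\ge2$, so all descendants lie within $6r_l$ of $\mathbf v$.

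Now let $\mathcal K\subset\mathbb R^d$, with $\rho$ induced by a norm. The case $d=1$ is run as $d=2$. Sieve-D uses overlapping cells, so that a comparator must travel a definite distance before it changes cell. It also spreads its memory evenly over the levels of each tree. The restarts forced by the comparator's motion are then absorbed by those that Sieve makes anyway.

---
**Algorithm 3** Sieve-D

1. For each $g\in[h]$, form the net tree $\mathcal T_g$ of depth $g$ in which the children of a depth-$l$ node are all points of $\mathcal N_{l+1}$ within $3r_l$ of it.
2. Start $\mathcal T_g$ at time 0, with uniform distributions and width $k_g=\min\{W^{1/g},b^{d-2}\}$.
3. In each round, sample $\mathbf x_t$ from Combine on $\mathcal T_1,\dots,\mathcal T_h$, with range 1.

---

**Theorem 2.** *Let $\mathcal K$ lie in a $d$-dimensional normed space, and let $S\ge\lambda^{8h}$. Under Assumptions 1 and 2, Algorithm 3 has size $S$ and ensures, for every comparator sequence,*

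$$\mathbb E[R_D(\mathbf u_{1:T})]\le\Gamma\left(\sqrt{T(1+P_T)}+T\Big(\frac{1+P_T}{TS}\Big)^{1/d}\right).$$

*With probability at least $1-1/T$, the same bound holds for all comparator sequences simultaneously.*

**Remark.** Up to $T^{o(1)}$ factors, the convex rate $\sqrt{T(1+P_T)}$ is attained with subpolynomial memory when $d\le2$, and with $(T/(1+P_T))^{d/2-1}$ bits when $d\ge3$. The algorithm does not use $P_T$.

## 5 Memory-Bounded Learning with Adaptive Regret

We now consider an arbitrary compact metric space. Its cells may have very different numbers of descendants, so uniform sampling is no longer suitable. Sieve-A samples from a measure that gives every cell of every scale a share, and divides that measure among $W$ trees.

---
**Algorithm 4** Sieve-A

1. Let $g$ be the largest $l\in[h]$ with $N(r_l)\le TS$. If there is none, set $g=0$ and always play the root.
2. For $l\in[g]$, attach each point of $\mathcal N_l$ to a nearest point of $\mathcal N_{l-1}$. Delete the nodes that have no descendant at depth $g$.
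3. Define a distribution $\mu$ on leaves by choosing a uniform depth in $[g]$, a uniform node of that depth, and its leftmost leaf.
4. Lay the leaves from left to right on $[0,1]$, as segments whose lengths are their $\mu$-probabilities. Let $U_{\mathbf v}$ be the segment formed by the leaves below $\mathbf v$.
5. For $i\in[W]$, let $O_i=[\frac{i-2}W,\frac{i+1}W]\cap[0,1]$ and $\mu_i(\mathbf v)=|U_{\mathbf v}\cap O_i|/|O_i|$.
6. Start at time 0 the tree $\mathcal T_i$ of nodes with $\mu_i>0$. It has width 1 and gives a child $\mathbf v'$ of $\mathbf v$ probability $\mu_i(\mathbf v')/\mu_i(\mathbf v)$.
7. In each round, sample $\mathbf x_t$ from Combine on $\mathcal T_1,\dots,\mathcal T_W$, with range 1.

---

**Theorem 3.** *Let $S\ge\lambda^{8h}$. Under Assumptions 1 and 2, Algorithm 4 has size $S$ and ensures, for all $\tau\in[T]$,*

$$\mathbb E[R_A(T,\tau)]\le\Gamma\,\Psi(\tau,S).$$

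**Remark.** The factor $\Gamma$ does not depend on the space, and the maximum over intervals is inside the expectation. On $[0,1]^d$ we have $N(r)\asymp r^{-d}$, so $\Psi(\tau,S)\asymp\sqrt\tau+\tau(\tau S)^{-1/d}$. Taking $\tau=T$ gives the static bounds in the abstract.

Adaptive regret also controls dynamic regret through functional variation [Besbes et al., 2015, Zhang et al., 2018b]. We state this for independent random 1-Lipschitz losses with means $\bar f_t$, which includes deterministic losses. Define

$$V_T=\sum_{t=2}^T\|\bar f_t-\bar f_{t-1}\|_\infty,\qquad\bar R_D^*=\mathbb E\sum_{t=1}^T\Big(\bar f_t(\mathbf x_t)-\min_{\mathbf x\in\mathcal K}\bar f_t(\mathbf x)\Big),$$

$$\Phi(V,S)=\min_{\tau\in[T]}\Big\{\frac T\tau\Psi(\tau,S)+(\tau-1)V\Big\}.$$

**Theorem 4.** *Under the conditions of Theorem 3, Algorithm 4 ensures $\bar R_D^*\le2\Gamma\,\Phi(V_T,S)$.*

**Remark.** Suppose $1\le V_T\le T$. In $\mathbb R^d$, the rate $T^{2/3}V_T^{1/3}$ is then reached, up to $T^{o(1)}$ factors, with $\max\{1,(T/V_T)^{(d-2)/3}\}$ bits.

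## 6 Lower Bounds

The next theorem shows that $\Gamma$ is the only gap in Theorems 2–4. Its proof applies the hide-and-seek argument of Shamir [2014] at a single scale.

**Theorem 5.** *There is an absolute constant $c_0>0$ such that, under Assumption 1, the following hold for every $S\ge1$ and every $S$-bit learner. All losses below are 1-Lipschitz and oblivious.*

*(a) For every $\tau\in[T]$, some losses force $\mathbb E[R_A(T,\tau)]\ge c_0\Psi(\tau,S)$.*

*(b) For every $V\ge0$, some independent random losses with $V_T\le V$ force $\bar R_D^*\ge c_0\Phi(V,S)$.*

*(c) Let $\mathcal K=[0,1]^d$ with the $\ell_\infty$ metric. For every $P\in[0,T-1]$, some losses and comparators with $P_T\le P$ force*

$$\mathbb E[R_D(\mathbf u_{1:T})]\ge c_0\left(\sqrt{T(1+P)}+T\Big(\frac{1+P}{TS}\Big)^{1/d}\right).$$

**Remark.** Part (a) is proved with i.i.d. losses. Hence, on every compact metric space, adversarial and i.i.d. losses have the same regret–memory trade-off up to the factor $\Gamma$.

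## 7 Conclusion and Future Work

This paper determines, up to subpolynomial factors, the regret that $S$ bits of memory allow in online non-convex learning. The adaptive regret and functional variation bounds hold on every compact metric space, and the path-length bound holds in every fixed dimension. All three follow from one theorem on selecting among restartable learners.

Several questions remain. Each level of the recursion costs a polylogarithmic factor, and we do not know whether $\Gamma$ can be made polylogarithmic overall. Our path-length bound does not cover general metric spaces, and it does not address oracle efficiency in high dimension. Finally, the adversary is oblivious. Against an adaptive one, even $n$ experts require $\tilde\Omega(\sqrt n)$ bits for sublinear regret [Peng and Rubinstein, 2023], so the trade-off must be different.

## A Theoretical Analysis

### A.1 Proof of Lemma 1

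The choice of mixture gives $\sum_{a,\eta}\eta\,w(a,\eta)y_t(a)=0$. Thus the update preserves the total weight before rounding. Rounding and arrivals add at most 1 per weight per round, so the total never exceeds $T\lambda e^{\lambda/4}\le e^{(\lambda-1)/2}$. Every weight is therefore a positive integer below $2^\lambda$.

Fix $a$, $Q$ and $\eta$. Since $w(a,\eta)\ge1$ at the start of $Q$ and rounding is upward,

$$\prod_{t\in Q}(1+\eta y_t(a))\le e^{(\lambda-1)/2}.$$

Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain

$$\sum_{t\in Q}y_t(a)\le\eta|Q|+\frac{\lambda-1}{2\eta}.$$

One of the rates lies between $\frac12|Q|^{-1/2}$ and $|Q|^{-1/2}$. For that rate, the right side is at most $\lambda\sqrt{|Q|}$. ∎

### A.2 Proof of Theorem 1

**Size.** There are at most $3\lambda\cdot34k\lambda^3$ pool entries. Each needs a run, an identifier, at most $3\lambda$ counters and $\lambda$ weights, for a total of at most $\sigma+5\lambda^2\le6\sigma$ bits. The remaining weights take $O(\lambda^3)$ bits. The loss is evaluated only by the pooled runs and at $\mathbf v$. The size is thus $O(k\lambda^4\sigma)$, which is at most $k\lambda^5\sigma$. This proves (i).

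For (ii), condition on the runs of all candidates, and consider the algorithm without its abort rule. We show that its pools are unlikely to overflow, and then construct the partition. Lemma 1 applies regardless of overflow, since there are at most $nT$ candidates.

Give candidate $(c,s)$ the mass $\nu(c,s)=\pi_c$. The draws of layer $j$ form a Poisson process on the candidates with intensity $q_j\nu$. They are independent of $A_1,\dots,A_{j-1}$. The tests are defined for all candidates, whether drawn or not.

The total rounding error of a counter is at most 1. So, for $a=(c,s)$, a checkpoint $e$ and $Q=(s,e]$,

$$\begin{aligned}
a\text{ passes against }A_i\ &\Longrightarrow\ F_Q(A_i)-F_Q(a)>\lambda^2R\sqrt{|Q|},\\
a\text{ fails against }A_i\ &\Longrightarrow\ F_Q(A_i)-F_Q(a)\le\lambda^2R\sqrt{|Q|}+R.
\end{aligned}\tag{4}$$

**Step 1: most candidates in a list are redundant.** Fix a time $e$ and consider candidates started before $e$. A list of candidates *covers* $a=(c,s)$ if the following is possible. The interval $(s,e]$ is split into at most $2\lambda$ intervals, each is assigned a member of the list that runs throughout it, and the total assigned loss is at most $F_{(s,e]}(a)+R$.

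The next lemma adapts the doubling argument of Peng and Rubinstein [2023].

**Lemma 2.** *In any list of $2\lambda$ candidates, with repetitions allowed, at most $\lambda$ entries are not covered by the other entries.*

*Proof.* Let $a_0,\dots,a_m$ be the uncovered entries, with starting times $s_0\le\dots\le s_m$. We may assume $m\ge1$. Cut $(s_0,e]$ at these times into at most $2\lambda$ segments. For $i\ge1$ and a segment $Q\subseteq(s_i,e]$, put

$$\Delta_i(Q)=\min_{i'\ne i:\ Q\subseteq(s_{i'},e]}F_Q(a_{i'})-F_Q(a_i),\qquad\gamma_i=\sum_{Q\subseteq(s_i,e]}\max\{\Delta_i(Q),0\}.$$

The minimum is over a nonempty set, because it includes $i'=0$. Since $a_i$ is uncovered, $\sum_Q\Delta_i(Q)>R$.

Suppose $i'>i$ and $\Delta_{i'}(Q)>0$. Then $a_i$ also runs on $Q$, and

$$\Delta_i(Q)\le F_Q(a_{i'})-F_Q(a_i)\le-\Delta_{i'}(Q).$$

On each segment, at most one index has positive $\Delta$. It follows that

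$$R<\sum_Q\Delta_i(Q)\le\gamma_i-\sum_{i'>i}\gamma_{i'}.$$

Backward induction gives $\gamma_i>2^{m-i}R$. As $\gamma_1\le RT$, we conclude that $m+1<\log_2T+2\le\lambda$. ∎

**Step 2: each layer thins the survivors.** Let $\mathcal V_j(e)$ be the set of all candidates that have $e$ as a checkpoint and pass against $A_1,\dots,A_{j-1}$ at all their checkpoints up to and including $e$. This set is determined by the layers below $j$, and $\mathcal V_{j+1}(e)\subseteq\mathcal V_j(e)$. We claim that, except with probability $2JTe^{-\lambda}$,

$$q_j\,\nu(\mathcal V_j(e))\le16\lambda^2\qquad\text{for all }j\in[J],\ e\in[T].\tag{5}$$

For $j=1$, the total mass is at most $T$ and $q_1\le k2^{-\lambda}\le1/T$.

For the induction step, fix $e$ and condition on the layers below $j$. Suppose that $y=q_j\nu(\mathcal V_j(e))\le16\lambda^2$. If $y\le12\lambda^2$, then (5) holds for $j+1$, because $q_{j+1}=\frac43q_j$.

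Suppose instead that $y>12\lambda^2$. The number of layer-$j$ draws in $\mathcal V_j(e)$ is $\mathrm{Poisson}(y)$. It is at least $6\lambda^2$, except with probability $e^{-y/8}\le e^{-\lambda}$. Given their number, these draws, in random order, are i.i.d. from $\nu$ normalized on $\mathcal V_j(e)$. Form $3\lambda$ disjoint lists of $2\lambda-1$ draws.

By Lemma 2 and symmetry, each list covers in expectation at least half of the mass of $\mathcal V_j(e)$. It therefore covers at least a quarter with probability at least $1/3$. Some list does so, except with probability $(2/3)^{3\lambda}\le e^{-\lambda}$.

Every member of that list stays in pool $j$ from its start through round $e$. If the list covers $a=(c,s)$, then Lemma 1 and Cauchy–Schwarz give

$$F_{(s,e]}(A_j)-F_{(s,e]}(a)\le R+\lambda R\sqrt{2\lambda(e-s)}\le\lambda^2R\sqrt{e-s}.$$

By (4), $a\notin\mathcal V_{j+1}(e)$. Hence $\nu(\mathcal V_{j+1}(e))\le\frac34\nu(\mathcal V_j(e))$, and (5) holds for $j+1$. A union bound proves the claim.

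**Step 3: the pools are small.** Let $(c,s)$ belong to pool $j$ in round $t+1$. Let $e$ be its last checkpoint not exceeding $t$, or $e=s$ if there is none. We show that $t$ leaves at most $\lambda$ possibilities for $e$.

If $s=0$, then $e=0$. Otherwise, put $e_p=2^p\lceil s/2^p\rceil$ and take the largest $p$ with $e_p\le t$, so that $e=e_p$. Then $t<e_{p+1}\le e_p+2^p$, which gives $e=2^p\lfloor t/2^p\rfloor$ with $2^p\le t$. There are thus at most $\log_2T+2\le\lambda$ possible values.

For each value $e$, the candidate either starts at $e$ or lies in $\mathcal V_j(e)$. The candidates starting at $e$ have mass at most 1. When (5) holds for layer $j$, its pool therefore consists of draws from a set of intensity at most

$$\lambda(k+16\lambda^2)\le17k\lambda^3.$$

This set is determined by the lower layers. By the Poisson tail bound, it receives more than $34k\lambda^3$ draws with probability at most $e^{-17k\lambda^3/3}\le e^{-\lambda}$. Including Step 2, the probability of any overflow is at most $3JTe^{-\lambda}$. If there is none, the abort rule has no effect.

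**Step 4: the partition.** Fix $I=(s_1,t_1]$ and $c$, and condition on the layers below $J$. Call a time $s$ with $s_1\le s<t_1$ *persistent* if $(c,s)$ passes against $A_1,\dots,A_{J-1}$ at all its checkpoints up to $t_1$.

Define a walk from $s_1$ to $t_1$. From a persistent time $s$, it steps to $s+1$. From any other time $s$, it jumps to the first checkpoint at which $(c,s)$ fails. This walk does not depend on layer $J$.

A checkpoint of $(c,s)$ is divisible by a higher power of 2 than $s$ is. The walk therefore makes at most $\log_2T$ consecutive jumps.

Layer $J$ draws the candidates $(c,s)$ independently over $s$, each with probability $1-e^{-k\pi_c}$. Let $H=\lceil\lambda/(k\pi_c)\rceil$. Except with probability $e^{-\lambda}$, either the walk visits fewer than $H$ persistent times, or $(c,s)$ is drawn at one of the first $H$.

If the walk reaches a persistent time $s^*$ at which $(c,s^*)$ is drawn, stop it at the first such time and take $(s^*,t_1]$ as the last interval. The moves of the walk give the other intervals. Their total number is at most

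$$H(1+\log_2T)\le\lambda^3/\min\{1,k\pi_c\}.$$

It remains to verify (2) on each interval $Q=(s,e]$.

- For a single step, the two losses differ by at most $R$.
- For a jump, $(c,s)$ fails against some $A_i$ at $e$. By (4) and Lemma 1 for the final Combine, the difference is at most $(\lambda^2+\lambda+1)R\sqrt{|Q|}$.
- On $(s^*,t_1]$, the candidate stays in pool $J$. Two applications of Lemma 1 bound the difference by $2\lambda R\sqrt{|Q|}$.

Each bound is at most $2\lambda^2R\sqrt{|Q|}$. A union bound over $I$ and $c$ gives total failure probability at most $(3JT+nT^2)e^{-\lambda}\le e^{-\lambda/2}$. ∎

### A.3 Proof of Theorem 2

We first record facts shared by Algorithms 3 and 4. Every run of an internal node has its own imagined candidates, these have theirs, and so on.

**Lemma 3.** *Algorithms 3 and 4 have size $S$. With probability at least $1-1/T$, the conclusion of Theorem 1(ii) holds for all real and imagined runs of all internal nodes, and every tree $\mathcal T$ and interval $I$ satisfy*

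$$\sum_{t\in I}f_t(\mathbf x_t)\le F_I(\mathcal T)+2\lambda\sqrt{|I|}.\tag{6}$$

*Proof.* In Algorithm 3, a volume comparison shows that each node has at most $(1+6b)^d\le(7b)^d$ children. In Algorithm 4, it has at most $TS$. All widths are at most $S$. So Theorem 1 applies when $C$ is large.

A point has size $\lambda^2$. By Theorem 1(i), a tree of depth $g$ and width $k$ has size $k^g\lambda^{5g+2}$. Including the final Combine, both algorithms have size at most $2hW\lambda^{5h+2}\le W\lambda^{8h}\le S$.

The total number of runs is $(TS)^{O(h)}$, and each violates Theorem 1(ii) with probability at most $e^{-\lambda/2}$. Given all the runs, the decisions $\mathbf x_t$ are independent samples, and each loss has range at most 1. By Hoeffding's inequality, their loss on $I$ exceeds its mean by more than $\lambda\sqrt{|I|}$ with probability at most $e^{-2\lambda^2}$. Lemma 1 contributes the other $\lambda\sqrt{|I|}$ in (6). A union bound completes the proof. ∎

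Regret never exceeds $T$, so the complement of this event adds at most 1 to its expectation. We now work on the event.

Take $d\ge2$. For $d=1$, the bound for $d=2$ has its second term dominated by the first, and so implies the claim. Fix a comparator sequence with path length $P\le T-1$, and a depth $g\in[h]$. Put $\kappa=b^d/k_g\ge b^2$.

We construct successively finer partitions of $[T]$, for $l=0,\dots,g$. Each interval of the $l$-th partition is assigned a run of a depth-$l$ node $\mathbf v$ of $\mathcal T_g$. This run is active throughout the interval, and $\rho(\mathbf u_t,\mathbf v)\le2r_l$ there. Let $M_l$ be the number of intervals, and let $L_l$ be the total loss of the assigned runs on their intervals. Initially, $M_0=1$ and $L_0=F_{[T]}(\mathcal T_g)$.

To pass from $l-1$ to $l$, scan each interval from left to right. Begin a new subinterval whenever $\mathbf u_t$ is farther than $r_l$ from its position at the beginning of the current one. Each cut uses more than $r_l$ of path length, so there are at most $M_{l-1}+Pb^l$ subintervals in total.

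For each subinterval, choose $\mathbf v'\in\mathcal N_l$ within $r_l$ of its first comparator. All its comparators are then within $2r_l$ of $\mathbf v'$. Also $\rho(\mathbf v,\mathbf v')\le2r_{l-1}+r_l\le3r_{l-1}$, so $\mathbf v'$ is a child of the assigned node $\mathbf v$. Apply Theorem 1(ii) to this subinterval and this child, and assign to each resulting interval the candidate in (2). By Cauchy–Schwarz,

$$L_{l-1}\le L_l+24\lambda^2b\,r_l\sqrt{TM_l},\qquad M_l\le7^d\lambda^3\kappa\,(M_{l-1}+Pb^l).\tag{7}$$

We may assume $\lambda\ge2\cdot7^d$. Since $Pb^l\le(1+P)b\kappa^{l-1}$, induction gives

$$M_l\le(1+P)\,b\,(\lambda^4\kappa)^l.$$

The quantity $r_l\kappa^{l/2}$ is nondecreasing in $l$, because $\kappa\ge b^2$. By the choice of $k_g$,

$$r_g\kappa^{g/2}=\max\{1,\ r_g^{1-d/2}W^{-1/2}\}.$$

At the leaves, Lipschitz continuity gives $L_g\le\sum_tf_t(\mathbf u_t)+2r_gT$. Summing (7) over $l$ and using (6), we obtain

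$$R_D(\mathbf u_{1:T})\le2\lambda\sqrt T+2r_gT+24h\lambda^{2h+2}b^{3/2}\sqrt{T(1+P)}\,\max\{1,\ r_g^{1-d/2}W^{-1/2}\}.\tag{8}$$

This holds for every $g\in[h]$. Set

$$\epsilon=\max\Big\{\Big(\frac{1+P}{TW}\Big)^{1/d},\ T^{-1/2}\Big\}\in[r_h,1],$$

and take the largest $g\in\{0,\dots,h\}$ with $r_g\ge\epsilon$. Then $r_g\le b\epsilon$. If $g=0$, the regret is at most $T\le b\epsilon T$. Otherwise we use (8) together with

$$\sqrt{T(1+P)/W}\;r_g^{1-d/2}\le T\epsilon^{d/2}\epsilon^{1-d/2}=\epsilon T.$$

In both cases, the regret is at most $O(h)\lambda^{2h+2}b^{3/2}\big(\sqrt{T(1+P)}+\epsilon T\big)$. Finally, $W\ge S/(2\lambda^{8h})$ and $d\ge2$ imply

$$\epsilon T\le\sqrt T+\sqrt2\,\lambda^{4h}\,T\Big(\frac{1+P}{TS}\Big)^{1/d}.$$

The overall factor is $O(h)\lambda^{6h+2}b^{3/2}$, which is at most $\lambda^{10h}b^2=\Gamma$ when $C$ is large. ∎

### A.4 Proof of Theorem 3

Fix an interval $I$ of length $\tau$ and a point $\mathbf x\in\mathcal K$, and write $\Psi=\Psi(\tau,S)$. Taking $r=1$ in (1) gives $\Psi\ge\sqrt\tau$. We first bound the discretization error:

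$$r_g\tau\le b\Psi.\tag{9}$$

If $g=h$, then $r_g\tau\le\sqrt\tau$. If $g<h$, then $N(r_{g+1})>TS$, so $\Psi\ge r_{g+1}\tau$. This proves (9), which settles the case $g=0$.

Let $g\ge1$. Choose a leaf $\mathbf v_g$ within $r_g$ of $\mathbf x$, with ancestors $\mathbf v_0,\dots,\mathbf v_{g-1}$. By the definition of $\mu$,

$$|U_{\mathbf v_l}|\ge\frac1{hN(r_l)}\qquad\text{for }l\in[g].$$

Pick $y\in U_{\mathbf v_g}$ and $i\in[W]$ with $y\in[\frac{i-1}W,\frac iW]$. Each segment $U_{\mathbf v_l}$ contains $y$. It either lies inside $O_i$ or meets $O_i$ in length at least $1/W$. Since $|O_i|\le3/W$,

$$\frac1{\mu_i(\mathbf v_l)}\le3\max\Big\{1,\frac{hN(r_l)}W\Big\}\le6h\lambda^{8h}\Big(1+\frac{N(r_l)}S\Big).\tag{10}$$

On the event of Lemma 3, start with the single interval $I$ and the run $\mathcal T_i$. At depth $l$, apply Theorem 1(ii) with the child $\mathbf v_l$ to every current interval and its assigned run. Define $M_l$ and $L_l$ as in Section A.3. Then

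$$L_{l-1}\le L_l+24\lambda^2b\,r_l\sqrt{\tau M_l},\qquad M_l\le\lambda^3\frac{\mu_i(\mathbf v_{l-1})}{\mu_i(\mathbf v_l)}M_{l-1}.$$

The ratios telescope, and a partition of $I$ has at most $\tau$ parts. Hence $M_l\le\min\{\tau,\lambda^{3l}/\mu_i(\mathbf v_l)\}$. By (10) and (1),

$$r_l\sqrt{\tau M_l}\le\sqrt{6h}\,\lambda^{11h/2}\,\Psi.$$

At the leaf, $L_g\le\sum_{t\in I}f_t(\mathbf x)+r_g\tau$. Summing over $l$ and using (6) and (9),

$$\sum_{t\in I}\big(f_t(\mathbf x_t)-f_t(\mathbf x)\big)\le\Big(2\lambda+b+24h\sqrt{6h}\,\lambda^{11h/2+2}\,b\Big)\Psi\le\tfrac12\Gamma\Psi.$$

The event does not depend on $I$ or $\mathbf x$, so this bounds $R_A(T,\tau)$. Its complement adds at most $1\le\frac12\Gamma\Psi$ to the expectation. ∎

### A.5 Proof of Theorem 4

We follow the block argument of Besbes et al. [2015] and Zhang et al. [2018b]. Fix $\tau\in[T]$, and split $[T]$ into at most $2T/\tau$ blocks of length at most $\tau$. On a block $I$, let $\mathbf y$ minimize the first mean loss, and let $V_I$ be the variation within the block.

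The decision $\mathbf x_t$ is independent of $f_t$, and $\Psi$ is nondecreasing in its first argument. Applying Theorem 3 conditionally on the losses gives

$$\mathbb E\sum_{t\in I}\big(\bar f_t(\mathbf x_t)-\bar f_t(\mathbf y)\big)\le\Gamma\Psi(\tau,S).$$

The difference $\bar f_t(\mathbf y)-\min\bar f_t$ is zero in the first round of $I$ and at most $2V_I$ in the others. Summing over blocks,

$$\bar R_D^*\le\frac{2T}\tau\Gamma\Psi(\tau,S)+2(\tau-1)V_T.$$

It remains to minimize over $\tau$. ∎

### A.6 Proof of Theorem 5

**One block.** Fix $\tau$, and choose $r$ attaining at least half of the supremum in (1). Take $n=N(r)\ge2$ points $\mathbf z_1,\dots,\mathbf z_n$ at pairwise distances at least $r$. Set

$$\varphi_i(\mathbf x)=\max\{0,\ r/2-\rho(\mathbf x,\mathbf z_i)\},\qquad\beta=\frac18\min\Big\{1,\sqrt{(1+n/S)/\tau}\Big\}.$$

For signs $\xi_t\in\{-1,1\}^n$, let $f_t=-\sum_i\xi_{t,i}\varphi_i$. The sets $\{\varphi_i>0\}$ are disjoint. If $\mathbf x$ and $\mathbf x'$ lie in two different ones, indexed by $i$ and $j$, the triangle inequality gives $\varphi_i(\mathbf x)+\varphi_j(\mathbf x')\le\rho(\mathbf x,\mathbf x')$. Hence $f_t$ is 1-Lipschitz.

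Under $\mathbb P_0$, all signs are independent and uniform. Under $\mathbb P_\theta$, for $\theta\in[n]$, the signs $\xi_{t,\theta}$ instead have mean $\beta$. Fix the learner's randomness and its state at the start of the block, and define

$$\alpha_{t,i}=\mathbb E_0[\xi_{t,i}\mid m_{t-1},m_t].$$

Pinsker's inequality and the independence of the signs give

$$\sum_i\mathbb E_0[\alpha_{t,i}^2]\le2\sum_i\mathrm I(\xi_{t,i};m_t\mid m_{t-1})\le2\,\mathrm I(\xi_t;m_t\mid m_{t-1})\le2S,$$

where $\mathrm I$ is mutual information under $\mathbb P_0$, in nats. The same sum is also at most $n$.

The transition probabilities satisfy

$$\mathbb P_\theta(m_t\mid m_{t-1})=\mathbb P_0(m_t\mid m_{t-1})(1+\beta\alpha_{t,\theta}),$$

and $\mathbb E_0[\alpha_{t,\theta}]=0$. We apply the chain rule and $-\ln(1+x)\le-x+x^2$ to the laws of the state sequence:

$$\frac1n\sum_\theta\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\theta)\le\beta^2\tau\min\{1,2S/n\}\le\frac3{64}.$$

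The decision $\mathbf x_t$ is a function of $m_{t-1}$. By Pinsker's and Jensen's inequalities,

$$\frac1n\sum_\theta\mathbb P_\theta\big(\varphi_\theta(\mathbf x_t)>0\big)\le\frac1n+\sqrt{\frac3{128}}\le\frac34.$$

Under $\mathbb P_\theta$, the mean loss is $-\beta\varphi_\theta$, with minimum $-\beta r/2$ at $\mathbf z_\theta$. For uniform $\theta$, the expected regret on the block against $\mathbf z_\theta$ is therefore at least

$$\frac{\beta r\tau}8\ge\frac{\Psi(\tau,S)}{128}.\tag{11}$$

**Several blocks.** Use an independent uniform $\theta$ for each block. Leftover rounds continue the last block's distribution and comparator, and contribute nonnegative expected regret. The state at the start of a block is independent of that block's randomness, so (11) applies to each block. By averaging, we may then fix the values of $\theta$. In (a) and (c), we may also fix the signs.

*(a)* Use one block of length $\tau$.

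*(b)* Let $\tau$ be the smallest integer in $[T]$ with $T\Psi(\tau,S)/\tau^2\le V$, or $\tau=T$ if there is none. Use $\lfloor T/\tau\rfloor$ blocks. Each change of block adds at most $\beta r/2\le\Psi(\tau,S)/\tau$ to the variation, and there is no change when $\tau=T$. Thus $V_T\le V$. By (11),

$$\bar R_D^*\ge\frac{T\Psi(\tau,S)}{256\,\tau}.$$

If $\tau\ge2$, the choice of $\tau$ gives

$$(\tau-1)V<\frac{T\Psi(\tau-1,S)}{\tau-1}\le\frac{2T\Psi(\tau,S)}\tau.$$

So $\Phi(V,S)\le3T\Psi(\tau,S)/\tau$, which also holds for $\tau=1$. Hence $\bar R_D^*\ge\Phi(V,S)/768$.

*(c)* Use $m=\lfloor1+P\rfloor$ blocks of length $\tau=\lfloor T/m\rfloor$, with comparator $\mathbf z_\theta$ on each. The path length is at most $m-1\le P$. On the cube, $N(r)\ge r^{-d}$. Taking $r=1$ and $r=(\tau S)^{-1/d}$ in (1) gives

$$\Psi(\tau,S)\ge\tau\max\{\tau^{-1/2},\ (\tau S)^{-1/d}\}.$$

By (11), the expected regret is at least $m\Psi(\tau,S)/128$. Substituting $m\tau\ge T/2$ and $\tau\le2T/(1+P)$ gives the stated bound. ∎
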